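\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\tcbset{keyresult/.style={colback=gray!15,colframe=white,boxrule=0pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}_+}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{The Sharp Query Complexity of Eliciting a Linear Utility\\ from Imprecise Comparisons}
\author{Claude}
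\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligning a policy with a stakeholder starts with learning that stakeholder's utility function. Zilberstein et al.\ (2026) recover a linear utility over $d$ attributes to Euclidean error $\eps$ from $O(d^2\log^2(1/\eps)\log(d\log(1/\eps)))$ expected pairwise comparisons, provided every answer is exact. We determine the query complexity of their problem, and we do so in their noise model, where two profiles within $\delta$ in utility may be ordered adversarially. For small $\eps$ and $\delta/\eps$, and with $\kappa=d\delta^2/\eps^2$, the optimal deterministic algorithm asks
\[
(d-1)\log_2(1/\eps)+d\,e^{(1/4+o(1))\kappa}\pm O(d)
\]
queries in the worst case. Both the leading constant and the exponent $1/4$ are sharp, and the costs of precision and of noise add. We also give noise-tolerant query bounds when the questions must come from an arbitrary prescribed set of profiles.
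\end{abstract}

\section{Introduction}

A system that makes decisions for people needs to know how they trade one objective against another. People can rarely state these tradeoffs as numbers, but they can say which of two outcomes they prefer. Preference elicitation turns such answers into a utility function. It faces two limits: a person will answer only so many questions, and cannot reliably order outcomes that are almost equally good.

Zilberstein, Anagnostides, Sollie, Kilic, and Sandholm~\cite{ZASKS} recently used elicitation to choose the objective of a heart transplant allocation policy. Their algorithm shows pairs of nonnegative unit vectors, called profiles, and learns the user's weight vector to error $\eps$. It combines a fixed number of cutting plane steps with a sieve, and asks
\begin{equation}\label{eq:old}
O\bigl(d^2\log^2(1/\eps)\log(d\log(1/\eps))\bigr)
\end{equation}
queries in expectation. They also model a user who may err whenever the utility difference is at most $\delta$, and they point out that their query bound does not automatically carry over to such a user.

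A study designer therefore needs to know how many questions a given accuracy costs at a given $\delta$. We answer this up to lower-order terms.

\begin{tcolorbox}[keyresult]
Precision costs $(d-1)\log_2(1/\eps)\pm O(d)$ queries. Noise adds $d\,e^{(1/4+o(1))\kappa}$ more, where $\kappa=d\delta^2/\eps^2$. A deterministic algorithm attains this total, and no deterministic algorithm does better.
\end{tcolorbox}

\subsection{Our contributions}

We first give an efficient deterministic algorithm that asks $(d-1)\log_2(1/\eps)+O(d)$ queries and tolerates $\delta$ of order $\eps/\sqrt d$ (Corollary~\ref{cor:small}). This is within $O(1)$ queries per attribute of optimal, even against randomized algorithms that receive exact answers and may fail half of the time (Proposition~\ref{prop:count}).

Our main result, Theorem~\ref{thm:main}, covers all tolerances up to a small constant times $\eps$. The upper bound follows the first algorithm with a sieve that works on blocks of attributes. The lower bound uses one potential function to charge for precision and noise together.

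Finally, we consider questions restricted to a prescribed finite set, such as the outcomes of simulated policies. We find a profile of regret $\eps+\widetilde O(\sqrt d\,\delta)$ with a factor $d$ fewer queries than~\eqref{eq:old}, and one of regret $\eps+O(\sqrt{d/k}\,\delta)$ with $O(d/k)^{2k}\log^3(1/\eps)$ queries (Theorem~\ref{thm:sets}). These two bounds are not claimed to be sharp.

\subsection{Related work}

When queries can be synthesized, $O(d\log(d/\eps))$ exact comparisons suffice~\cite{NLDM,GJV}. Basu et al.~\cite{BJKM} and Scheinberg and Xiong~\cite{SX} reach this bound by removing, one at a time, directions nearly orthogonal to the unknown vector. Our first phase arranges that step in a balanced tournament.

The best previous bound we know is $O(d\log(1/\eps))$, due to Tao et al.~\cite{TZWZL}, who also prove a lower bound of that order. Their algorithm succeeds with probability $2/3$, tests arbitrary signed directions, and uses a tolerance of order $\min\{1/d,\eps/\sqrt d\}$. We borrow their idea of measuring against a coarse estimate at a cost that depends on the size of the answer.

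The noise model is that of Ajtai et al.~\cite{AFHN}, who sort items without features. Stochastic noise can be averaged out and behaves differently~\cite{CSX}. For value queries, Du et al.~\cite{DKWY} and Lattimore et al.~\cite{LSW} show that misspecification $\delta$ causes error about $\sqrt d\,\delta$, and that error $\eps$ can cost $e^{\Omega(\kappa)}$ queries. Our use of \v{S}id\'ak's inequality to find long vectors in an intersection of slabs follows Gluskin~\cite{Glu}. Keeping the heavier half of a weighted hypothesis space is the classical volume argument for search with errors.

For prescribed sets, Zhang et al.~\cite{ZTG} and Cohen-Addad et al.~\cite{CA} adapt the inference technique of Kane et al.~\cite{KLMZ}. Their bounds contain a factor $\log|\cP|$, the source of the second factor $d$ in~\eqref{eq:old}. Zhang et al.\ allow near ties, at a cost that grows with the largest group of mutually tied points. We use the same kind of inference from consecutive differences, with bounded coefficients as proposed in~\cite{ZASKS}. We combine it with a standard determinant potential and Barvinok's tensor power device~\cite{Bar}.

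\section{Utility functions}

Let $d\ge3$, let $\norm{\cdot}$ be the Euclidean norm, and let $\Sp$ be the set of nonnegative unit vectors in $\R^d$. The user has an unknown weight vector $u\in\Sp$ and gives profile $x$ the utility $\ip ux$. A query presents two profiles in $\Sp$. The goal is to return $\widehat u$ with $\norm{\widehat u-u}\le\eps$, where $0<\eps\le1/2$. By Cauchy--Schwarz, this approximates the utility of every profile to within $\eps$.

We write $g_+$ and $g_-$ for the positive and negative parts of a vector $g=g_+-g_-$, and $u_V$ for the projection of $u$ onto a subspace $V$.

\subsection{A motivating lower bound}

The usual counting argument, with its constants retained, sets the target.

\begin{proposition}[Lower bound for exact answers]\label{prop:count}
A randomized algorithm that asks at most $Q$ exactly answered queries, and succeeds with probability at least $1/2$ for every $u$, has $Q\ge(d-1)\log_2(1/\eps)-d-1$.
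\end{proposition}

Appendix~\ref{app:background} states the classical facts we use, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Imprecise answers and normalization}

As in~\cite{ZASKS}, the answer $x\succ y$ guarantees only $\ip u{x-y}\ge-\delta$, and the answer $x\approx y$ guarantees $|\ip u{x-y}|\le\delta$. Answers are otherwise arbitrary and may depend on the history. We read $x\approx y$ as a win for $x$. The tolerance refers to the Euclidean normalization, as in the noisy sieve analysis of~\cite{ZASKS}. Tolerance $\delta$ for simplex-normalized weights corresponds to $\norm u_1\delta$ here.

Let $Q(d,\eps,\delta)$ be the least worst-case number of queries of a deterministic algorithm that knows $\delta$ and always succeeds. Randomized algorithms that never fail have the same worst-case complexity, since their random bits can be fixed. Throughout, $\kappa=d\delta^2/\eps^2$.

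\section{Eliciting linear preferences}

We give a tournament that handles precision, then a sieve that handles noise, and then combine them.

\subsection{A bisection tournament}

A \emph{sign test of tolerance $\Delta$} for a vector $v$ returns $s\in\{-1,1\}$ with $s\ip uv\ge-\Delta$. Since profiles are nonnegative, some vectors are easier to test than others.

\begin{lemma}[Realizing a direction]\label{lem:realize}
If $g$ has entries of both signs, one query gives a sign test for $g$ of tolerance $\delta\norm g^2/(2\min\{\norm{g_+},\norm{g_-}\})$.
\end{lemma}

\begin{lemma}[Plane search]\label{lem:plane}
Let $V$ be a two-dimensional subspace and $0<\gamma\le1$. At most $\log_2(1/\gamma)+3$ sign tests of tolerance $\Delta$ on unit vectors of $V$ find a unit $z\in V$ with $|\ip uz|\le\Delta+\gamma\norm{u_V}$.
\end{lemma}

The tolerance in Lemma~\ref{lem:realize} blows up when one sign dominates. We repair this by adding a fixed vector that has both signs and almost no utility.

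\begin{lemma}[Testing every direction]\label{lem:all}
Let $0<\delta\le1$. At most $\log_2(1/\delta)+3$ queries find a unit $z_0$ with $|\ip u{z_0}|\le2\delta$. Afterwards, one query gives a sign test of tolerance $18\delta$ for any $v$ with $\norm v\le1$.
\end{lemma}

\begin{algo}[Tournament on a subspace $W$ with accuracy $\gamma$]\label{alg:tour}\leavevmode
\begin{enumerate}[nosep]
\item Start with an orthonormal basis of $W$.
\item In round $j=1,2,\dots$, pair up the remaining vectors, leaving at most one unpaired. Run a plane search with accuracy $2^{-j}\gamma$ in the span of each pair, obtaining $z$. Replace the pair by a unit vector of that span orthogonal to $z$.
\item When one vector $w$ remains, return the normalization of the longer of $w_+$ and $w_-$.
\end{enumerate}
\end{algo}

The planes in one round are orthogonal, so their errors add in squares. Later rounds need more accuracy but contain few searches.

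\begin{proposition}[Weight approximation for Algorithm~\ref{alg:tour}]\label{prop:tour}
Let $0<\gamma,\delta\le1/2$.
\begin{enumerate}[label=(\alph*),nosep]
\item On $W=z_0^\perp$, Algorithm~\ref{alg:tour} returns $y\in\Sp$ with $\norm{y-u}\le3\gamma+60\sqrt d\,\delta$. It asks at most $(d-2)\log_2(1/\gamma)+\log_2(1/\delta)+7d$ queries, including those for $z_0$.
\item For each integer $1\le\ell\le d$, one can find $y\in\Sp$ with $\norm{y-u}=O(\gamma+\delta\sqrt{d/\ell})$ using $d\,e^{O(\ell)}\log(1/\gamma)+\log_2(1/\delta)$ queries.
\end{enumerate}
\end{proposition}

Taking $\gamma=\eps/6$, and increasing $\delta$ if necessary, gives the following.

\begin{corollary}[Query complexity for small tolerance]\label{cor:small}
If $\delta\le\eps/(120\sqrt d)$, Algorithm~\ref{alg:tour} achieves error $\eps$ with $(d-1)\log_2(1/\eps)+O(d)$ queries.
\end{corollary}

\subsection{A noise-tolerant sieve}\label{sec:sieve}

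Now suppose $\kappa>120^{-2}$. Fix a small $\zeta\in(0,1/100]$ and then a sufficiently large $A=A(\zeta)$. Assume that $\eps$ and $\delta/\eps$ are sufficiently small in terms of both. A subscript $\zeta$ marks a constant that depends on $\zeta$.

Suppose we know $y\in\Sp$ with $\norm{y-u}\le\zeta/4$. It remains to learn
\[
f=u/\ip uy-y .
\]
The norm of $f$ is the tangent of the angle between $u$ and $y$, so $\norm f\le2\norm{y-u}$. Call a unit vector $v$ \emph{balanced} if $\min\{\norm{v_+},\norm{v_-}\}\ge1/\sqrt2-\zeta$ and $|\ip yv|\le\zeta$.

\begin{lemma}[Measurements]\label{lem:measure}
For any unit $v$, $O_\zeta(1+|\ip fv|/\delta)$ queries give a number $t$ with $|t-\ip fv|\le40\delta$. If $v$ is balanced, the error is at most $(1+11\zeta)\delta/\sqrt2$.
\end{lemma}

Put $\delta_*=(1+13\zeta)\delta/\sqrt2$. A measurement $(v,t)$ \emph{refutes} a point $p$ if $|t-\ip pv|>41\delta$, or if $v$ is balanced and $|t-\ip pv|>\delta_*$.

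We work on a block $I$ of $b$ coordinates, where $A\kappa\le b\le4A\kappa$. Let $f_I\in\R^I$ be the restriction of $f$. Measurements along vectors of $\R^I$ never refute a point within $\zeta\delta$ of $f_I$. The target radius is $\rho=(1-2\zeta)\eps\sqrt{b/d}$.

\begin{lemma}[Progress]\label{lem:progress}
There is $\theta\ge c_\zeta e^{-(1/4+O(\zeta))\kappa}$ with the following property. Let $c\in\R^I$, and let $\cG\subset\R^I$ be a finite nonempty set of points farther than $\rho$ from $c$. For some unit $v\in\R^I$, every outcome of measuring $v$ refutes either $c$ or at least a $\theta$ fraction of $\cG$.
\end{lemma}

The user can shift a measurement to protect the candidates on one side of $c$. The proof therefore finds a direction that endangers many candidates on both sides. It does this unless $\cG$ leans in one direction, in which case measuring that direction separates $c$ from much of $\cG$.

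\begin{algo}[Sieve on a block $I$]\label{alg:sieve}\leavevmode
\begin{enumerate}[nosep]
\item Measure the $b$ coordinate vectors. Let $\cF$ be a smallest $\zeta\delta$-net of the ball of radius $40\delta\sqrt b$ around the vector of results.
\item Let $c$ be a centerpoint of $\cF$ (see Appendix~\ref{app:background}).
\item Let $\cG=\{p\in\cF:\norm{p-c}>\rho\}$. If $\cG$ is empty, return $c$.
\item Measure the vector given by Lemma~\ref{lem:progress} and delete the refuted points from $\cF$. Go to step 2 if $c$ was refuted, and to step 3 otherwise.
\end{enumerate}
\end{algo}

\begin{proposition}[Guarantee for Algorithm~\ref{alg:sieve}]\label{prop:sieve}
Algorithm~\ref{alg:sieve} makes $O_\zeta(e^{(1/4+O(\zeta))\kappa})$ measurements and returns $c$ with $\norm{c-f_I}\le(1-\zeta)\eps\sqrt{b/d}$.
\end{proposition}

\subsection{A hybrid algorithm and its optimality}

The hybrid algorithm obtains $y$ from Proposition~\ref{prop:tour}. It then partitions the coordinates into blocks, runs the sieve on each, and concatenates the results into $\widehat f$. It returns the normalization of $(y+\widehat f\,)_+$.

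\begin{theorem}[Query complexity of elicitation]\label{thm:main}
For every $\zeta>0$ there is $C$ such that, for all $d\ge3$, $0<\eps\le1/C$ and $0\le\delta\le\eps/C$,
\[
\frac dC\,e^{(1/4-\zeta)\kappa}-Cd\;\le\;Q(d,\eps,\delta)-(d-1)\log_2\frac1\eps\;\le\;Cd\,e^{(1/4+\zeta)\kappa}.
\]
\end{theorem}

The exponent has a simple interpretation. Two profiles are at most $\sqrt2$ apart. A random error of length $\eps$ in the weights thus changes their utility difference by roughly a Gaussian of variance at most $2\eps^2/d$. At best, this exceeds $\delta$ with probability about $e^{-\kappa/4}$, and about $d$ such events are needed.

For the lower bound, we give each possible weight vector a score that is small unless it can be perturbed in many directions without contradicting the answers. The user can keep half of the total score at every query. A correct algorithm must confine the scores to a small ball and also make each of them tiny. These two requirements produce the two terms.

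\section{Elicitation over a prescribed set of profiles}

Zilberstein et al.\ observe that their sieve also finds a nearly best member of any finite set while showing only members of that set. We extend this to imprecise answers. Let $\cP$ be a finite subset of the unit ball of $\R^d$, and allow any $u$ with $\norm u\le1$. The \emph{regret} of $x\in\cP$ is $r(x)=\max_{x'\in\cP}\ip u{x'-x}$.

\begin{theorem}[Prescribed sets]\label{thm:sets}
There are deterministic algorithms that compare only members of $\cP$, do not know $\delta$, and return a profile of regret at most
\begin{enumerate}[label=(\alph*),nosep]
\item $\eps+O(\delta\sqrt d\,\log(d\log(1/\eps)))$, using $O(d\log^2(1/\eps)\log(d\log(1/\eps)))$ queries;
\item $\eps+O(\delta\sqrt{d/k})$, using $(Cd/k)^{2k}\log^3(1/\eps)$ queries, for any integer $1\le k\le d$ and an absolute constant $C$.
\end{enumerate}
\end{theorem}

For $\kappa\ge1$ and small $\delta/\eps$, part (b) reaches regret $\eps$ with $(\eps/\delta)^{O(\kappa)}\log^3(1/\eps)$ queries. Exponential dependence on $\kappa$ is unavoidable, by the construction of~\cite{DKWY,LSW}. Take $e^{\Omega(\kappa)}$ unit vectors with pairwise inner products at most $\delta/(4\eps)$ in absolute value, and let $u$ be $2\eps$ times one of them. Only that vector has regret at most $\eps$, and every query avoiding it may be answered by a tie.

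The algorithms maintain a chain of profiles. A chain is \emph{$\omega$-sorted} if $\ip u{x-x'}\ge-\omega$ whenever $x$ precedes $x'$.

\begin{lemma}[Online sorting]\label{lem:sort}
A chain of at most $m$ profiles can be maintained under insertions, without reordering, so that it is (a) $O(\delta\log m)$-sorted at $O(\log m)$ queries per insertion, or (b) $2\delta$-sorted at $m$ queries per insertion.
\end{lemma}

Fix $k$ and let $\Phi(g)=(g/2)^{\otimes k}$. These tensors span a Euclidean space of dimension $D=\binom{d+k-1}{k}\le(2ed/k)^k$. Say that $g$ is \emph{explained} by $g_1,\dots,g_n$ if
\[
\Phi(g)=\sum_i\beta_i\Phi(g_i)+q,\qquad \norm\beta_\infty\le8^{-k},\quad\norm\beta_1\le2\sqrt D,\quad\norm q\le(\eps/20)^k
\]
for some $\beta$ and $q$. This property is unaffected by changing the sign of $g$ or of any $g_i$. The \emph{gaps} of a chain are the differences of its consecutive members.

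\begin{algo}[Elicitation over $\cP$]\label{alg:sets}
List $\cP$ arbitrarily. Repeat the following pass $\lceil\log_3(5/\eps)\rceil$ times, and return the first profile of the final list.
\begin{enumerate}[nosep]
\item Start with an empty chain and scan the list in order.
\item If, for the current profile $x$, some chain member $a$ has $x-a$ explained by the current gaps, set $a(x)=a$. Otherwise insert $x$ into the chain and set $a(x)=x$.
\item After the scan, reorder the list by the position of $a(x)$ in the chain.
\end{enumerate}
\end{algo}

\begin{lemma}[Chain length]\label{lem:length}
Whatever the answers, the chain never has more than $O(64^kkD\log(1/\eps))$ members.
\end{lemma}

\section{Conclusions}

We determined how many comparisons are needed to elicit a linear utility from an imprecise user. Each bit of precision costs $d-1$ questions. Noise is almost free while $\eps$ exceeds $\sqrt d\,\delta$, and below that its cost grows as $d\,e^{(1/4+o(1))\kappa}$. Our lower bound on the noise term concerns the worst case of algorithms that never fail, and we have not extended it to bounded error. For prescribed sets, logarithmic gaps remain both in the query count and in the noise exponent.

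\appendix

\section{Additional background}\label{app:background}

We use standard Gaussian and chi-square tail bounds, including $\Pr(|Z|>t)\le e^{-t^2/2}$ for a standard normal $Z$ and $t\ge0$. We also use the following results.
\begin{itemize}[nosep]
\item \emph{Centerpoints}~\cite{Rad}. For every finite $\cF\subset\R^b$ there is a point $c$ such that each closed halfspace containing $c$ contains at least $|\cF|/(b+1)$ points of $\cF$.
\item \emph{Slepian's inequality}~\cite{Sle}. For jointly Gaussian standard normals $X,X'$, the probability $\Pr(X>T,\,X'>T)$ is nondecreasing in their correlation.
\item \emph{\v{S}id\'ak's inequality}~\cite{Sid}. For a centered Gaussian vector $\xi$ and finitely many vectors $g_i$ and numbers $t_i$, we have $\Pr(\forall i:|\ip\xi{g_i}|\le t_i)\ge\prod_i\Pr(|\ip\xi{g_i}|\le t_i)$.
\item \emph{Pr\'ekopa's theorem}~\cite{Pre}. Marginals of log-concave densities are log-concave, as are their one-dimensional distribution functions.
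\item \emph{Cube slicing}~\cite{Hen}. Every central hyperplane section of a unit cube has volume at least $1$.
\end{itemize}

\section{Omitted proofs}\label{app:proofs}

\subsection{The counting bound and the tournament}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Draw $u$ uniformly from $\Sp$, and fix random bits for which the success probability is at least $1/2$. Ties between distinct profiles have probability zero, so outside a null set there are at most $2^Q$ outputs. The unit vectors within $\eps$ of an output lie on the boundary of the intersection of the unit ball with a ball of radius $\eps$. Surface area is monotone on convex bodies, so they form at most an $\eps^{d-1}$ fraction of the sphere. The set $\Sp$ is a $2^{-d}$ fraction. Hence $2^{Q+d}\eps^{d-1}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
By scaling and symmetry, assume $\norm g=1$ and $\beta=\norm{g_-}\le\norm{g_+}$. Set $x'=g_-/\beta$ and $x=x'+2\beta g$. Since $\ip{x'}g=-\beta$, both are unit vectors. Also $x=2\beta g_++(1/\beta-2\beta)g_-\ge0$, because $2\beta^2\le1$. Comparing $x$ with $x'$ tests $g$ with tolerance $\delta/(2\beta)$.
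\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
One test gives antipodal unit vectors $p,q\in V$ with $\ip up\ge-\Delta$ and $\ip uq\le\Delta$. Choose a semicircle joining them. Test its midpoint, and replace $p$ or $q$ by the midpoint so that both inequalities persist. After $\lceil\log_2(1/\gamma)\rceil+1$ such steps, the midpoint $z$ of the remaining arc is within $\pi\gamma/4\le\gamma$ of both ends. The two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Consider the plane of vectors supported on the first three coordinates whose entries sum to zero. For a unit $z$ in it, $z_+$ and $z_-$ have equal sums and at most two nonzero entries each. Hence $\norm{z_\pm}^2\ge1/3$, and Lemma~\ref{lem:realize} tests $z$ with tolerance at most $\delta$. A plane search with $\gamma=\delta$ gives $z_0$.

For $\norm v\le1$, the vector $g=z_0+v/4$ has $\norm g\le5/4$ and $\norm{g_\pm}\ge1/\sqrt3-1/4$. Lemma~\ref{lem:realize} returns $s$ with $s\ip ug\ge-5\delta/2$. Thus $s\ip uv\ge-4(5\delta/2+2\delta)=-18\delta$.
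\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tour}]
Let $n=\dim W$. The tournament makes $n-1$ searches, at most $n2^{1-j}$ of them in round $j$. It therefore asks at most $(n-1)(\log_2(1/\gamma)+3)+4n$ queries. The vectors $z$ and the survivor $w$ form an orthonormal basis of $W$. In each round, $\sum_V\norm{u_V}^2\le1$. By Lemma~\ref{lem:plane} and the triangle inequality,
\begin{equation}\label{eq:tour}
\dist(u_W,\R w)=\Bigl(\sum_z\ip uz^2\Bigr)^{1/2}\le18\delta\sqrt n+\gamma\Bigl(\sum_{j\ge1}4^{-j}\Bigr)^{1/2}\le18\delta\sqrt n+\gamma .
\end{equation}

Let $s=\dist(u,\R w)$. We claim that the output $y$ has $\norm{y-u}\le3s$. This is trivial for $s\ge1/2$. Otherwise, $u$ is within $\sqrt2s$ of $w$ or $-w$. So is $y$, being a point of $\Sp$ closest to $\{w,-w\}$. The two signs agree, since $\norm{u+y}\ge\sqrt2>2\sqrt2s$. The claim follows. For $W=z_0^\perp$ we have $\norm{u-u_W}\le2\delta$, which proves (a).

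For (b), split $\R^d$ into $n=\lceil d/\ell\rceil$ coordinate subspaces $V$ of dimension at most $\ell$. In each we find a unit $w_V$ with
\begin{equation}\label{eq:block}
\dist(u_V,\R w_V)\le4(\gamma\norm{u_V}+18\delta).
\end{equation}
This is trivial if $\dim V=1$. Otherwise take a $1/10$-net of the unit sphere of $V$ with at most $21^\ell$ points. Run a plane search with accuracy $\gamma$ on every independent pair $p,q$ of net points, obtaining $z_{pq}$. Let $w_V$ be a unit vector of $V$ minimizing $\max_{p,q}|\ip{w_V}{z_{pq}}|$.

To check~\eqref{eq:block}, we may assume $u_V\ne0$ and $\nu=\gamma+18\delta/\norm{u_V}<1/4$. Put $\bar u=u_V/\norm{u_V}$. All inner products of $\bar u$ with the $z_{pq}$ are at most $\nu$ in absolute value, so the same holds for $w_V$. Write $w_V=\bar u\cos\vartheta+v\sin\vartheta$ with a unit $v\in V$ orthogonal to $\bar u$. Choose $p,q$ within $1/10$ of $\bar u,v$, respectively.

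Write $z=z_{pq}=\alpha p+\beta q$ and $\lambda=(\alpha^2+\beta^2)^{1/2}$. Then $\norm{z-\alpha\bar u-\beta v}\le\lambda/7$, so $\lambda\le7/6$ and $z$ is within $1/6$ of the span of $\bar u$ and $v$. Thus $\ip zv^2\ge1-1/36-1/16>1/4$. It follows that $|\sin\vartheta|/2\le2\nu$, which is~\eqref{eq:block}.

Finally, run the tournament on the span $W$ of the $w_V$. By~\eqref{eq:block}, $\norm{u-u_W}\le4(\gamma+18\delta\sqrt n)$. Together with~\eqref{eq:tour}, this proves (b).
\end{proof}

\subsection{The sieve and the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Let $a=\ip uy\ge1-\zeta^2/32$ and $g_t=v-(\ip yv+t)y$. Then $\ip u{g_t}=a(\ip fv-t)$. Suppose $|t|\le\zeta$. Applying Lemma~\ref{lem:all} to $g_t/2$ tests the sign of $\ip fv-t$ with tolerance $\Delta=37\delta$. If $v$ is balanced, then $\norm{g_t-v}\le2\zeta$, and Lemma~\ref{lem:realize} gives the better tolerance
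\[
\Delta=\frac{(1+2\zeta)^2\delta}{a(\sqrt2-6\zeta)}\le(1+9\zeta)\frac{\delta}{\sqrt2}.
\]
Start at $t=0$ and move in steps of $\zeta\delta$ in the direction of the first answer, until the answer changes. Every tested value has $|t|\le|\ip fv|+\Delta+\zeta\delta\le\zeta$. This bounds the number of steps and keeps the tests valid. The last two answers give $|t-\ip fv|\le\Delta+\zeta\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $h=(p-c)/\norm{p-c}$ for $p$ uniform in $\cG$, and let $h'$ be an independent copy. Note that $\rho=(1-2\zeta)\delta\sqrt{b/\kappa}\ge\delta\sqrt A/2$.

Suppose first that $\norm{\E h}\ge\zeta$, and take $v=\E h/\norm{\E h}$. With probability at least $\zeta/2$ we have $\ip hv\ge\zeta/2$. For those points, $\ip{p-c}v\ge\zeta\rho/2>82\delta$ when $A$ is large. Any outcome refutes either $c$ or all of them.

Now suppose $\norm{\E h}<\zeta$, so that $\E\ip h{h'}<\zeta^2$. Markov's inequality for $1+\ip h{h'}$ gives $\Pr(\ip h{h'}\le\zeta)\ge\zeta/2$. Put
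\[
T=(1+\zeta)\sqrt b\,\delta_*/\rho,\qquad\text{so that}\qquad T^2=(1/2+O(\zeta))\kappa .
\]
Let $g$ be a standard Gaussian vector in $\R^I$. Let $\pi_+$ and $\pi_-$ be the fractions of $\cG$ with $\ip gh>T$ and $\ip gh<-T$. Then $\E(\pi_++\pi_-)\le e^{-T^2/2}$.

If $\ip h{h'}\le\zeta$, the variables $\ip gh$ and $-\ip g{h'}$ have correlation at least $-\zeta$. Apply Slepian's inequality, and integrate the density with correlation $-\zeta$ over $[T,T+1]^2$. Both variables then exceed $T$ with probability at least
\[
q=\frac1{2\pi}\exp\Bigl(-\frac{(T+1)^2}{1-\zeta}\Bigr).
\]
Hence $\E(\pi_+\pi_-)\ge\zeta q/2$.

Call $g$ \emph{good} if $\norm g\le(1+\zeta)\sqrt b$ and $g/\norm g$ is balanced. Each of $\norm{g_+}^2$ and $\norm{g_-}^2$ is a sum of $b$ independent subexponential variables of mean $1/2$, and $\ip gy$ is Gaussian with variance at most $1$. So $g$ fails to be good with probability at most $C_\zeta e^{-c_\zeta b}$. Since $b\ge A\kappa$, $\kappa>120^{-2}$ and $q\ge e^{-O(1+\kappa)}$, this is at most $\zeta q/4$ for large $A$.

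Good vectors therefore contribute at least $\zeta q/4$ to $\E(\pi_+\pi_-)$. As $\pi_+\pi_-\le\min\{\pi_+,\pi_-\}(\pi_++\pi_-)$, some good $g$ has
\[
\min\{\pi_+,\pi_-\}\ge\frac{\zeta q}4\,e^{T^2/2}\ge c_\zeta e^{-(1/4+O(\zeta))\kappa}.
\]
The last step uses $(T+1)^2\le(1+\zeta)T^2+1+1/\zeta$. Take $v=g/\norm g$. Points counted by $\pi_+$ have $\ip{p-c}v>\delta_*$, and points counted by $\pi_-$ have $\ip{p-c}v<-\delta_*$. An outcome $t\le\ip cv$ refutes the first group, and any other outcome refutes the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sieve}]
The initial net contains a point within $\zeta\delta$ of $f_I$, and this point is never deleted. On termination, $\norm{c-f_I}\le\rho+\zeta\delta\le(1-\zeta)\eps\sqrt{b/d}$, because $b\ge\kappa$.

Let $\Lambda=1+\ln|\cF|=O_\zeta(b\log b)$ for the initial net. A measurement that refutes $c$ refutes a closed halfspace containing $c$. By then, $\cF$ has lost at least a $1/(b+1)$ fraction of the points it had when $c$ was chosen. So $O(b\Lambda)$ centers are used. For each center, every measurement but the last shrinks $\cG$ by a factor $1-\theta$, so there are $O(\Lambda/\theta)$ measurements. The total is $O(b\Lambda^2/\theta)$. Since $b\le4A\kappa$, the polynomial factor is $O_\zeta(e^{\zeta\kappa})$.
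\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
It suffices to obtain the exponent $1/4+O(\zeta)$ for small $\zeta$. By Corollary~\ref{cor:small}, we may work under the assumptions of Section~\ref{sec:sieve}. In particular $\eps=O(\sqrt d\,\delta)$ and $\log_2(1/\delta)\le\log_2(1/\eps)+O(\log d)$.

Let $\gamma=\eps$ and $\ell=\lceil Ad\delta^2\rceil\le d$. Apply Proposition~\ref{prop:tour}(a) if $\ell=1$, and part (b) otherwise. In both cases $\norm{y-u}=O(\eps+\delta\sqrt{d/\ell})$. This is $O(\sqrt d\,\delta)$. It is also $O(\eps+A^{-1/2})$, and hence at most $\zeta/4$.

If $\ell=1$, this phase costs $(d-1)\log_2(1/\eps)+O(d)$. If $\ell>1$, then $A\kappa\eps^2>1$. In that case $\ell\le2A\eps^2\kappa$ and $\log(1/\eps)\le\log(A\kappa)$, so for small $\eps$ the phase costs $O_\zeta(d\,e^{\kappa/4})$.

Since $1\le A\kappa\le d$, the coordinates can be partitioned into blocks of sizes between $A\kappa$ and $4A\kappa$. A measurement in block $I$ costs $O_\zeta(1+\norm{f_I}/\delta)$ queries, and
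\[
\sum_I\bigl(1+\norm{f_I}/\delta\bigr)\le d+\sqrt d\,\norm f/\delta=O(d).
\]
By Proposition~\ref{prop:sieve}, the second phase costs $O_\zeta(d\,e^{(1/4+O(\zeta))\kappa})$ and gives $\norm{\widehat f-f}\le(1-\zeta)\eps$.

The vector $y+f$ is a positive multiple of $u$ of norm at least $1$. It is nonnegative, so $(y+\widehat f\,)_+$ is also within $(1-\zeta)\eps$ of it. The angle $\vartheta$ between the output and $u$ is therefore acute, with $\sin\vartheta\le(1-\zeta)\eps$. The error is at most $\tan\vartheta\le\eps$ once $\eps^2\le\zeta$.
\end{proof}

\subsection{The lower bound}

We first isolate the step that lets the user keep half of the total score.

\begin{lemma}\label{lem:half}
Let $\tau>0$, and let $\psi$ be a distribution function with $1-\psi(t)\le e^{-t/\tau}/30$ for all $t\ge-\tau$. If $X$ has a log-concave density and a nonnegative median, then $\E\psi(X)\ge1/2$.
\end{lemma}

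\begin{proof}
By monotonicity, assume the median is $0$. The distribution function $G$ of $X$ is continuous and log-concave with $G(0)=1/2$. Hence $G(t)\le e^{at}/2$ for some $a\ge0$ and all $t$.

Let $Y$ be independent of $X$ with distribution function $\psi$, so that $\E\psi(X)=1-\E G(Y)$. The hypothesis gives $\Pr(Y\le-\tau)\ge9/10$ and $\E\max\{Y,0\}\le\tau/30$. The quantity $G(t)-1/2$ is at most $-\min\{1,a\tau\}/4$ for $t\le-\tau$, at most $0$ for $t\le0$, and at most $\min\{1/2,at\}$ for $t>0$. Therefore
\[
\E G(Y)-\tfrac12\le-\tfrac9{40}\min\{1,a\tau\}+\min\{\tfrac1{20},\tfrac{a\tau}{30}\}\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
It suffices to obtain the exponent $1/4-O(\zeta)$ for $\zeta\le1/100$. Consider a correct deterministic algorithm that asks at most $Q$ queries, none comparing a profile with itself. Set
\[
n=d-1,\qquad\sigma=\frac{(1+\zeta)^2\eps}{\sqrt n},\qquad M=\frac1{30}\exp\Bigl(\frac{\delta^2}{4\sigma^2}\Bigr)\ge\frac1{30}\exp\Bigl(\frac{\kappa-1}{4(1+\zeta)^4}\Bigr).
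\]
We prove
\begin{equation}\label{eq:goal}
Q\ge n\log_2(1/\eps)-O_\zeta(d)+c_\zeta Md .
\end{equation}
For $M<1$ this follows from Proposition~\ref{prop:count}, so assume $M\ge1$.

\emph{The score.} Let $o=(1,\dots,1)/\sqrt d$, and define
\[
H=\{p:\ip po=1\},\qquad K=\{p\in H:\norm{p-o}_\infty\le\zeta/\sqrt d\}.
\]
By cube slicing, $\vol_n(K)\ge(2\zeta/\sqrt d)^n$. For a standard normal $Z$, let
\[
\phi(t)=\Pr\bigl(\sqrt2\sigma|Z|\le t+\delta\bigr),\qquad\psi=\phi^M .
\]
The function $\phi$ vanishes for $t\le-\delta$ and is concave for $t\ge-\delta$. So $\psi$ is a log-concave distribution function. Put $\tau=2\sigma^2/\delta$, which is less than $\delta$ because $M\ge1$. For $t\ge-\tau$,
\[
1-\psi(t)\le M(1-\phi(t))\le Me^{-(t+\delta)^2/(4\sigma^2)}\le e^{-t/\tau}/30 .
\]
Thus Lemma~\ref{lem:half} applies to $\psi$. Let $g_j$ be the winner minus the loser of query $j$. The score of $c\in K$ is $F(c)=\prod_j\psi(\ip c{g_j})$, where the product runs over the queries so far. It is log-concave.

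\emph{The answers.} Given a query $x,x'$, draw $c$ from $K$ with density proportional to $F$. Distinct profiles cannot differ by a multiple of $o$, so $\ip c{x-x'}$ has a log-concave density. Declare $x$ the winner if the median of this variable is nonnegative, and $x'$ otherwise. By Lemma~\ref{lem:half}, at least half of $\int_KF$ survives.

Let
\[
\cC=\{p\in H:p\ge0\text{ and }\ip p{g_j}\ge-\delta\text{ for all }j\}.
\]
Points of $H$ have norm at least $1$, so $p/\norm p$ is consistent with the answers for every $p\in\cC$. Every point with positive score lies in $\cC$, so the answers are always legitimate. When the algorithm stops,
\begin{equation}\label{eq:mass}
\int_KF\ge2^{-Q}(2\zeta/\sqrt d)^n .
\end{equation}

\emph{The final scores lie in a small ball.} Let $p,q\in\cC$ be within $2\zeta$ of $o$. By correctness, their normalizations are within $2\eps$ of each other. The line through $p$ and $q$ has distance at least $1$ from the origin. Computing the area of the triangle $0,p,q$ in two ways gives
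\begin{equation}\label{eq:diam}
\norm{p-q}\le\norm p\norm q\sin\angle(p,q)\le2\eps(1+4\zeta^2)<2(1+\zeta)\eps .
\end{equation}
So $\{F>0\}$ lies in a ball of radius $4\eps$ in $H$, whose volume is at most $(O(\eps)/\sqrt d)^n$.

\emph{Each final score is tiny.} Fix $c\in K$ with $F(c)>0$. The set $\Xi=\{\xi\perp o:c+\xi,\,c-\xi\in\cC\}$ is convex and contains $0$. Assuming $(1+\zeta)\eps\le\zeta$, inequality~\eqref{eq:diam} shows that $\Xi$ has no vector of norm $(1+\zeta)\eps$, and hence no longer one.

Let $\xi$ be Gaussian on $o^\perp$ with variance $\sigma^2$ in every direction. Then, for some $c_\zeta>0$,
\[
\Pr(\xi\in\Xi)\le\Pr\bigl(\chi^2_n\le n/(1+\zeta)^2\bigr)\le e^{-2c_\zeta d}.
\]
On the other hand, $\Xi$ is defined by the slabs $|\ip\xi{g_j}|\le\ip c{g_j}+\delta$ and $|\xi_i|\le c_i$. Profiles are nonnegative unit vectors, so $\norm{g_j}\le\sqrt2$. Also $c_i/\sigma\ge1/(4\eps)$. \v{S}id\'ak's inequality gives
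\[
\Pr(\xi\in\Xi)\ge\Pr\bigl(|Z|\le1/(4\eps)\bigr)^d\prod_j\phi(\ip c{g_j})\ge e^{-c_\zeta d}F(c)^{1/M}
\]
for small $\eps$. Hence $F(c)\le e^{-c_\zeta Md}$.

The last two steps give $\int_KF\le(O(\eps)/\sqrt d)^ne^{-c_\zeta Md}$. Comparing with~\eqref{eq:mass} proves~\eqref{eq:goal}.
\end{proof}

\subsection{Prescribed sets}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Draw an arc from the winner to the loser of each query. We maintain that every chain member reaches every later member in at most $L$ arcs. The chain is then $L\delta$-sorted.

(a) Store the chain at the leaves of an AVL tree, whose height is always at most some $h=O(\log m)$. Let $L=2h+2$. Each node stores a \emph{top}, the winner between its children's tops, and a \emph{bottom}, the loser between their bottoms. A leaf is its own top and bottom. Within $h$ arcs, a node's top reaches all leaves below the node, and all those leaves reach its bottom.

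To insert $x$, descend from the root. At an internal node, a path of at most $L$ arcs leads from the bottom of the earlier child to the top of the later child. Compare $x$ with a vertex $p$ that splits this path into two parts of at most $h+1$ arcs. If $p$ wins, every leaf of the earlier child reaches $x$ within $h+(h+1)+1=L$ arcs, and we enter the later child. If $x$ wins, it reaches every leaf of the later child within $L$ arcs, and we enter the earlier child. At a leaf, one comparison decides on which side $x$ goes. Rebalancing and updating tops and bottoms affects $O(h)$ nodes, at two queries each.

(b) Let $L=2$, and compare $x$ with every member. Let $U$ be the members that $x$ does not reach within two arcs, and $V$ those that do not reach $x$ within two arcs. These sets are disjoint. Suppose $v\in V$ precedes $w\in U$. Then some member $p$ is at most one arc after $v$ and at most one arc before $w$. Either outcome of comparing $x$ with $p$ contradicts $v\in V$ or $w\in U$. So all of $U$ precedes all of $V$, and we insert $x$ between them.
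\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Suppose the chain has $m$ members. Assign each current gap to whichever endpoint was inserted later. At least $(m-1)/2$ members receive a gap. Choose one gap for each of them, and order these gaps $g_1,\dots,g_n$ by insertion time.

The chain is never reordered, so each $g_i$ has been a gap ever since its later endpoint was inserted. In particular, $g_1,\dots,g_{i-1}$ were gaps just before that insertion. By the insertion rule, they do not explain $g_i$.

Put $h_i=\Phi(g_i)$, so that $\norm{h_i}\le1$. Let $\eta=8^{-k}$, $\varrho=(\eps/20)^k$, $\mu=\varrho^2/\eta^2$ and $N=4D/\eta^2$. We process $h_1,h_2,\dots$ while keeping a set $S$ of at most $N$ earlier indices, initially empty. Let $\Sigma=\mu\,\mathrm{Id}+\sum_{j\in S}h_jh_j^\top$.

With $\beta_j=h_j^\top\Sigma^{-1}h_i$ and $q=\mu\Sigma^{-1}h_i$, we have
\[
h_i=\sum_{j\in S}\beta_jh_j+q,\qquad\norm\beta^2+\norm q^2/\mu=h_i^\top\Sigma^{-1}h_i .
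\]
If $h_i^\top\Sigma^{-1}h_i\le\eta^2$, then $\norm\beta_\infty\le\eta$, $\norm\beta_1\le\eta\sqrt N=2\sqrt D$ and $\norm q\le\varrho$, so $g_i$ would be explained. Adding $i$ to $S$ therefore multiplies $\det\Sigma$ by more than $1+\eta^2$.

If now $|S|>N$, remove the index $j$ minimizing $h_j^\top\Sigma^{-1}h_j$. These quantities sum to at most $D$, so the determinant is multiplied by at least $1-\eta^2/4$. Each step thus gains a factor of at least $1+\eta^2/2$. Bounding the determinant by the trace,
\[
(1+\eta^2/2)^n\le\det\Sigma/\mu^D\le\bigl(1+N/(D\mu)\bigr)^D=(1+4/\varrho^2)^D .
\]
Hence $m\le2n+1=O(64^kkD\log(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Suppose the chain is kept $\omega$-sorted. Call a list \emph{$\tau$-graded} if $r(x)\le2r(x')+\tau$ whenever $x$ precedes $x'$. Every list is $2$-graded, and the first member of a $\tau$-graded list has regret at most $\tau$.

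Consider a pass over a $\tau$-graded list. Suppose $x-a(x)$ is explained by the gaps $g_i=x_i-x_{i+1}$ of the chain $x_1,\dots,x_s$. Let $v_i=\min_{j\le i}\ip u{x_j}$ and $\Delta_i=v_i-v_{i+1}\ge0$. Since $0\le\ip u{x_i}-v_i\le\omega$, we have $|\ip u{g_i}|\le\Delta_i+\omega$. All chain members precede $x$ in the list, so $\sum_i\Delta_i\le\max_jr(x_j)\le2r(x)+\tau$.

Take the inner product of the explanation with $u^{\otimes k}$, then take $k$th roots and apply Minkowski's inequality:
\[
|r(x)-r(a(x))|\le\Bigl(\sum_i|\beta_i|(\Delta_i+\omega)^k\Bigr)^{1/k}+\frac\eps{10}\le\frac{2r(x)+\tau}8+\nu,
\]
where $\nu=\eps/10+(2\sqrt D)^{1/k}\omega$. The same bound is trivial when $a(x)=x$.

If $x$ precedes $x'$ in the new list, then $r(a(x))\le r(a(x'))+\omega$. Since $\omega\le\nu$,
\[
\tfrac34r(x)\le\tfrac54r(x')+\tfrac14\tau+3\nu .
\]
So the new list is $(\tau/3+4\nu)$-graded. After $\lceil\log_3(5/\eps)\rceil$ passes, the first profile has regret at most
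\[
\tfrac25\eps+6\nu=\eps+O(\omega\sqrt{d/k}).
\]
Part (a) follows from $k=1$, Lemma~\ref{lem:sort}(a) and Lemma~\ref{lem:length}. Part (b) follows from Lemma~\ref{lem:sort}(b), since each pass asks at most $m^2$ queries with $m\le O(d/k)^k\log(1/\eps)$.
\end{proof}

\end{document}
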